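# Interval Forecasting with Experts That Do Not Revise Their Advice

Claude

*Autonomous unpublished manuscript*

## Abstract

In long-term interval forecasting each of $T$ outcomes is predicted $d$ times, at horizons $1,\dots,d$. The known logarithmic regret bounds, averaged over the horizons, have order $d$ times the one-step bounds. We ask whether all horizons can be this hard on the same sequence if the experts never revise a forecast. For the square loss they cannot: the factor $d$ multiplies $\ln N$, where $N$ is the number of experts, but it does not multiply $\ln T$. Against sequences of experts with $K$ switches the minimax regret has order $\min\{T,\,K(d\ln N+\ln (T/K))\}$. Against linear combinations of experts it has the order of the one-step regret plus $d(1+\ln\min\{N,T/d\})$, and it equals $(1+o(1))N\ln T$ for fixed $N$ and $d$. Explicit algorithms attain these bounds in the adversarial case.

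**Keywords:** prediction with expert advice, interval forecasting, delayed feedback, tracking the best expert, online regression, minimax regret

## 1. Introduction

We study prediction with expert advice (see Cesa-Bianchi and Lugosi 2006) in the interval protocol of Burnaev et al. (2017). At every time moment the algorithm predicts the next $d$ elements of a time series. The intervals overlap, so every outcome receives $d$ forecasts. We charge the algorithm the average of their square losses.

A forecast made $s$ steps ahead is a forecast with delayed feedback. Weinberger and Ordentlich (2002) showed that for such forecasts it is optimal to run a one-step algorithm on each of $s$ disjoint time grids. This multiplies a logarithmic regret by about $s$. The same factor appears in Joulani et al. (2013), Adamskiy et al. (2017) and Korotin et al. (2018). Burnaev et al. (2017) connected the grids by the method of Bousquet and Warmuth (2002) and obtained regret $O(dK(\ln N+\ln T))$ for $d$-step forecasts against $K$ switches. For linear regression with delay $d$, Qiu et al. (2025) obtained $O(\min\{dN\ln T,\sqrt{dT}\}+N\ln T)$. Applying these results to each horizon gives the best bounds for interval forecasting that we know of.

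Our question comes from the *experts predicting infinite future* of Burnaev et al. (2017, Section 3.1). Such an expert issues its forecasts once. It therefore gives the same forecast of an outcome at all $d$ horizons, while the algorithm may change its own forecast $d-1$ times. *Does this freedom reduce the worst-case regret?*

It removes the factor $d$ from the term that grows with time. For large $T$ the orders are as follows.

| Comparator | Horizons treated separately | Minimax regret |
|---|---|---|
| $K$ switches among $N$ experts | $dK(\ln N+\ln T)$ | $K(d\ln N+\ln (T/K))$ |
| Linear combination of $N$ experts | $dN\ln T$ | $N\ln(1+T/N^2)+d(1+\ln N)$ |

Thus connecting the learning processes, which Burnaev et al. proposed for practical reasons, also improves the adversarial guarantee, by a factor of order $d$. The improvement concerns the total loss, since no single horizon admits it. Our algorithms use their short-term forecasts to win back what their long-term forecasts have lost.

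Several tools come from earlier work. The first algorithm uses the multiplicative update of Cesa-Bianchi et al. (2007) and a loss-dependent sharing rate, an idea of Herbster and Warmuth (1998). We analyze it on time segments, as in Adamskiy et al. (2016). The second algorithm extends the forecaster of Vovk (2001) and Azoury and Warmuth (2001) through its last-step minimax interpretation (Forster 1999). Indefinite quadratic forms containing the predictor's own estimates are also familiar from $H^\infty$ estimation (Hassibi et al. 1999).

Section 2 contains the protocol and a lemma on repeated forecasts. Subsections 3.1 and 3.2 present the two algorithms, and Subsection 3.3 proves matching lower bounds. Appendix A collects matrix inequalities. Appendix B shows that the term $d\ln T$ returns for a single horizon, for revising experts, and for the logarithmic loss.

## 2. Preliminaries

Let $\omega_1,\dots,\omega_T\in[-1,1]$ be the outcomes, and let $x_t=(\xi^1_t,\dots,\xi^N_t)$ be the experts' forecasts of $\omega_t$. The vector $x_t$ is announced at time $t-d$ and is not changed afterwards. This covers experts that issue an infinite sequence of forecasts at the start, and also ordinary $d$-step-ahead experts. Let
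$$P_u=\{t:\ u<t\le u+d,\ 1\le t\le T\}.$$
At each time $u=1-d,\dots,T$ the algorithm observes $\omega_u$ (if $u\ge1$) and $x_{u+d}$ (if $u+d\le T$). It then issues a forecast $\gamma_{t,t-u}$ of $\omega_t$ for every $t\in P_u$. The second index is the horizon. The losses are
$$h_t=\frac1d\sum_{s=1}^d(\omega_t-\gamma_{t,s})^2,\qquad H_T=\sum_{t=1}^Th_t,\qquad l^i_t=(\omega_t-\xi^i_t)^2 .$$
Summation over forecast intervals, as in Burnaev et al. (2017), gives $dH_T$, apart from the intervals cut by the ends of $[1,T]$.

We consider two games.

* In the *switching game* $\xi^i_t\in[-1,1]$, $N\ge2$ and $1\le K<T$. The regret is $H_T-\min\sum_t(q_t\cdot l_t)$, where the minimum is over sequences of probability vectors $q_t$ with at most $K$ changes.
* In the *linear game* $\|x_t\|\le1$ in the Euclidean norm, and $T\ge d$. The regret is $H_T-\min_{\|\theta\|\le1}L_T(\theta)$, where $L_T(\theta)=\sum_t(\omega_t-\theta\cdot x_t)^2$.

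The minimax regrets $R^{\rm sw}_T$ and $R^{\rm lin}_T$ are the infima, over algorithms, of the worst-case regrets in these games.

The following lemma splits the regret of successive forecasts $z_0,\dots,z_J$ of an outcome $z_{J+1}$ into parts. In the $j$th part the next value $z_{j+1}$ plays the role of the outcome.

**Lemma 1** *Let $1=F_0\ge F_1\ge\dots\ge F_{J+1}=0$ and $F_1+\dots+F_J\le1$. For real numbers $z_0,\dots,z_{J+1}$ put*
$$D_j=z_{j+1}-z_j,\qquad p_j=\sum_{k<j}(F_k-F_{k+1})z_k+F_jz_j. \tag{1}$$
*Let $a_j\ge0$ and $\sum_{j=0}^Ja_j\le\frac13$. Then, for every real $f$,*
$$\sum_{j=0}^J(F_j-F_{j+1})(z_{J+1}-z_j)^2-(z_{J+1}-f)^2
\le\sum_{j=0}^J\Big(2D_j(f-p_j)-a_j(f-p_j)^2-\tfrac12F_{j+1}D_j^2\Big). \tag{2}$$

**Proof.** Put $G_j=\sum_{k<j}(F_k-F_{k+1})(z_j-z_k)^2-(z_j-f)^2$. The left side of (2) is $G_{J+1}$, and $G_0=-(f-p_0)^2$. Since $\sum_{k\le j}(F_k-F_{k+1})(z_j-z_k)=z_j-p_j$, expanding the squares gives
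$$G_{j+1}-G_j=2D_j(f-p_j)-F_{j+1}D_j^2 .$$
Hence
$$G_{J+1}=\sum_{j=0}^J\Big(2D_j(f-p_j)-\tfrac12F_{j+1}D_j^2\Big)-E,
\qquad E=(f-p_0)^2+\tfrac12\sum_{j=0}^JF_{j+1}D_j^2 .$$
By (1), $f-p_j=(f-p_0)-\sum_{k<j}F_{k+1}D_k$. The Cauchy–Schwarz inequality gives $(f-p_j)^2\le(1+2\sum_kF_{k+1})E\le3E$. Therefore $E\ge\sum_ja_j(f-p_j)^2$. $\triangle$

## 3. Connecting the horizons

The forecasts of $\omega_t$ already issued cannot be changed, but the average of all its $d$ forecasts can still be moved. Both algorithms below choose the remaining forecasts so as to bring this average to a target value.

### 3.1. Aggregating switching experts

We divide the horizons into levels $j=0,\dots,J$, where $J=\lfloor\log_2d\rfloor$. Put
$$k_j=\lfloor d2^{-j}\rfloor,\qquad F_j=k_j/d .$$
Then $k_0=d$, $k_J=1$, $k_{J+1}=0$, and $2^{-j-1}\le F_j\le2^{-j}$ for $j\le J$. Level $j$ computes a forecast $z_{t,j}$ of $\omega_t$ at time $t-k_j$. This forecast is issued at all horizons $k_{j+1}<s\le k_j$.

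Put $z_{t,J+1}=\omega_t$ and define $D_{t,j}$ and $p_{t,j}$ by (1). Thus $p_{t,j}$ is the average that the $d$ forecasts would have if $z_{t,j}$ were never changed. For $f=\xi^i_t$ the left side of (2) equals $h_t-l^i_t$.

Level $j$ keeps a probability vector $w_{t,j}$ on each of the $k_j$ time grids modulo $k_j$. Its learning rate $\eta_j$ and sharing rate $\sigma_{t,j}$ are
$$\eta_j=\frac1{48(j+1)(j+2)},\quad \sigma_{t,j}=\mu_jD_{t,j}^2,\quad \mu_j=\frac{\eta_jF_{j+1}}8\qquad(j<J),$$
$$\eta_J=\frac1{48},\qquad\sigma_{t,J}=\alpha_t .$$
Here $\alpha_t\in(0,\frac12]$, $t\ge1$, are parameters, and we put $\alpha_0=1$. Only the last level shares weight according to a schedule in time, and this level has a single grid.

**Algorithm 1**

Put $w_{t,j}=(\frac1N,\dots,\frac1N)$ for $0\le j\le J$ and $1\le t\le k_j$.

**FOR** $u=1-d,\dots,T$

1. Observe $\omega_u$ and $x_{u+d}$, when they are defined.
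2. **IF** $u\ge1$ **THEN** for all $i$ and $j$ put
$$\tilde w^i_j=w^i_{u,j}\big(1+\eta_jD_{u,j}(\xi^i_u-p_{u,j})\big),\qquad
w^i_{u+k_j,j}=(1-\sigma_{u,j})\frac{\tilde w^i_j}{\sum_{i'}\tilde w^{i'}_j}+\frac{\sigma_{u,j}}N .$$
3. For each $j$ with $t=u+k_j\in P_u$, choose the $z_{t,j}\in[-1,1]$ that minimizes $|p_{t,j}-(w_{t,j}\cdot x_t)|$.
4. For each $t\in P_u$ issue $\gamma_{t,t-u}=z_{t,j}$, where $k_{j+1}<t-u\le k_j$.

**ENDFOR**

Fix an expert $i$ and a time segment $I=[t_1,t_2]$. For given $t$ and $j$ write $D=D_{t,j}$ and $g=\xi^i_t-p_{t,j}$. Both numbers lie in $[-2,2]$. Hence $|\eta_jDg|\le\frac1{12}$, $\sigma_{t,j}\le\frac12$, and all weights are positive. Put
$$r_{t,j}=\eta_jDg-4\eta_j^2g^2 .$$

If $p_{t,j}<(w_{t,j}\cdot x_t)$ after step 3, then $z_{t,j}=1$ and $D\le0$. In the opposite strict case $z_{t,j}=-1$ and $D\ge0$. So we always have $D\,((w_{t,j}\cdot x_t)-p_{t,j})\le0$, which means that the denominator in step 2 is at most 1. Since $1+y\ge e^{y-y^2}$ for $|y|\le\frac12$, we get
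$$w^i_{t+k_j,j}\ge(1-\sigma_{t,j})\,w^i_{t,j}\,e^{r_{t,j}}+\frac{\sigma_{t,j}}N . \tag{3}$$

First let $j=J$. We drop the last term of (3), take logarithms and sum over $t\in I$. Using $w^i_{t_1,J}\ge\alpha_{t_1-1}/N$ and $w^i_{t_2+1,J}\le1$, we obtain
$$\sum_{t\in I}r_{t,J}\le\ln N+S(I),\qquad S(I)=\ln\frac1{\alpha_{t_1-1}}+\sum_{t\in I}\ln\frac1{1-\alpha_t}. \tag{4}$$

Now let $j<J$ and $\delta=\mu_j/N$. Maximizing over $g$ shows that $r_{t,j}\le D^2/16$. Since $D^2\le4$, this implies $e^{r_{t,j}}\le1+D^2$. Adding $\delta$ to (3) gives
$$w^i_{t+k_j,j}+\delta\ \ge\ (1-\sigma_{t,j})w^i_{t,j}e^{r_{t,j}}+\delta(1+D^2)\ \ge\ (w^i_{t,j}+\delta)\,e^{r_{t,j}-2\mu_jD^2},$$
where we used $1-\sigma\ge e^{-2\sigma}$ for $0\le\sigma\le\frac12$. The numbers $w^i_{t,j}+\delta$ lie in $[\delta,1+\delta]$. Telescoping along each of the $k_j$ grids, we obtain
$$\sum_{t\in I}\big(r_{t,j}-2\mu_jD_{t,j}^2\big)\le k_j\ln\Big(1+\frac N{\mu_j}\Big). \tag{5}$$
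This bound does not depend on time.

Apply Lemma 1 with $a_j=8\eta_j$, which is allowed because $\sum_j\eta_j\le\frac1{24}$. The $j$th term on the right of (2) equals $\frac2{\eta_j}(r_{t,j}-2\mu_jD_{t,j}^2)$ for $j<J$, and $96\,r_{t,J}$ for $j=J$. By (5), the levels $j<J$ contribute at most
$$96\,d\sum_{j\ge0}\frac{(j+1)(j+2)}{2^j}\ln\big(1+1536(j+1)(j+2)2^jN\big)=O(d\ln N).$$
Together with (4) this gives, for a universal constant $C$,
$$\sum_{t\in I}(h_t-l^i_t)\le Cd\ln N+96\,S(I). \tag{6}$$

For $\alpha_t=\frac1{t+1}$ we have $S(I)=\ln(t_2+1)$. For $\alpha_t=\frac{K+1}{2T}$, the sum of $S(I)$ over at most $K+1$ disjoint segments is at most $(K+1)\ln\frac{2eT}{K+1}$. We average (6) over $i$ on each segment where $q_t$ is constant and add the results. This proves the following theorem.

**Theorem 2** *In the switching game, Algorithm 1 with $\alpha_t=\frac1{t+1}$ satisfies*
$$H_T\le\sum_{t=1}^T(q_t\cdot l_t)+(K+1)\big(Cd\ln N+96\ln(T+1)\big)$$
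*for every $K$ and every sequence $q_t$ with at most $K$ changes. With $\alpha_t=\frac{K+1}{2T}$, the term $\ln(T+1)$ can be replaced by $\ln\frac{2eT}{K+1}$.*

We have not optimized the constants.

### 3.2. Aggregating linear combinations of experts

The second algorithm finds the continuation of the series on which its regularized regret would be largest, and issues this continuation as its forecast.

Let $a>0$. Let $c_t\ge0$ be numbers determined by $x_1,\dots,x_t$, with $c_t>0$ whenever $x_t\ne0$. For $1\le s\le d+1$ put
$$\phi_{t,s}(z,\theta)=\frac1d\sum_{k=s}^d(z-\gamma_{t,k})^2-(z-\theta\cdot x_t)^2-c_tz^2 .$$
For $\theta\in\mathbb R^N$ and a continuation $z=(z_t)_{t\in P_u}$ with arbitrary real entries, define
$$Q_u(\theta,z)=-a\|\theta\|^2+\sum_{1\le t\le u}\phi_{t,1}(\omega_t,\theta)+\sum_{t\in P_u}\phi_{t,t-u}(z_t,\theta).$$
Let $Q^-_u$ be the same expression with $\phi_{t,t-u+1}$ in the last sum. It involves only forecasts issued before time $u$.

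**Algorithm 2**

**FOR** $u=1-d,\dots,T$

1. Observe $\omega_u$ and $x_{u+d}$ and compute $c_{u+d}$, when they are defined.
2. Find the maximizer $(\theta^*,z^*)$ of the quadratic function $Q_u^-$.
3. For each $t\in P_u$ issue $\gamma_{t,t-u}=z^*_t$.

**ENDFOR**

Step 2 is a linear system with at most $N+d$ unknowns. For $s=t-u$ its solution satisfies
$$\Big(\frac sd+c_t\Big)z^*_t+\frac1d\sum_{k>s}\gamma_{t,k}=\theta^*\cdot x_t .$$
So, up to the shrinkage $c_t$, the algorithm again steers the average of its $d$ forecasts.

Write $A_t(a)=aI+\sum_{\tau\le t}x_\tau x_\tau^\top$ and $\bar u=\min\{u+d,T\}$. The homogeneous quadratic part of $Q_u$ is
$$-\theta^\top A_{\bar u}(a)\theta+\sum_{t\in P_u}\Big(2z_t(\theta\cdot x_t)-\Big(c_t+\frac{t-u-1}d\Big)z_t^2\Big). \tag{7}$$
It does not depend on the forecasts. Maximizing (7) over $z$, we see that $Q_u$ is concave provided that
$$\sum_{t\in P_u}\frac{x_tx_t^\top}{c_t+(t-u-1)/d}\preceq A_{\bar u}(a), \tag{8}$$
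where terms with $x_t=0$ are omitted.

**Lemma 3** *If (8) holds for all $u$, then Algorithm 2 is well defined and, for all $\theta$,*
$$H_T\le L_T(\theta)+a\|\theta\|^2+\sum_{t=1}^Tc_t .$$

**Proof.** The quadratic part of $Q_u^-$ is (7) minus $\|z\|^2/d$. It is negative when $z\ne0$, and it is at most $-a\|\theta\|^2$ when $z=0$. So it is negative definite, and the maximizer exists.

By step 3, $Q_u=Q_u^-+\|z-z^*\|^2/d$. Hence $(\theta^*,z^*)$ is also a stationary point of the concave function $Q_u$, and $\max Q_u=\max Q^-_u$.

The function $Q_u^-$ is obtained from $Q_{u-1}$ by fixing $z_u=\omega_u$ (if $u\ge1$) and adding the nonpositive term $\phi_{u+d,d+1}$ (if $u+d\le T$). Therefore $\max Q_u\le\max Q_{u-1}$. Since $Q_{-d}=-a\|\theta\|^2$, we get
$$Q_T(\theta)=H_T-L_T(\theta)-a\|\theta\|^2-\sum_tc_t\omega_t^2\le0 .$$
It remains to use $\omega_t^2\le1$. $\triangle$

We now satisfy (8) in two ways. Put $v_t(a)=x_t^\top A_t(a)^{-1}x_t$. By Appendix A,
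$$x_tx_t^\top\preceq v_t(a)A_t(a),\quad v_t(a)\le\frac1a,\quad
\sum_{t=1}^Tv_t(a)\le N\ln\Big(1+\frac T{aN}\Big),\quad\sum_{t=1}^Tv_t(a)^2\le\frac Na . \tag{9}$$

For the first choice take $b>0$, $a=b+d\ln d$ and $c_t=v_t(b)$. By (9), the term $t=u+1$ of (8), if present, is at most $A_{u+1}(b)$. The term $t=u+1+j$, $j\ge1$, is at most $x_tx_t^\top+(\frac dj-1)I$. Since
$$\sum_{j=1}^{d-1}\Big(\frac dj-1\Big)=d\sum_{j=2}^d\frac1j\le d\ln d,$$
condition (8) holds.

The second choice replaces $\ln d$ by the logarithm of
$$m=\min\{N,\lfloor T/d\rfloor\}.$$
Take $a\ge2d(2+\ln m)$, write $v_t=v_t(a)$, and put
$$c_t=2v_t+\frac{(av_t)^2}{4m}.$$
By (9) and $A_t(a)\preceq A_{\bar u}(a)$, it suffices to check that
$$\sum_{t\in P_u}\frac{v_t}{c_t+(t-u-1)/d}\le1 .$$
The term $t=u+1$ is at most $\frac12$. For $y=(t-u-1)/d>0$ we have $av_t\le1$ and $c_t+y\ge av_t\sqrt{y/m}$. The corresponding term is therefore at most $\frac1a\min\{1/y,\sqrt{m/y}\}$. This function decreases in $y$, so these terms sum to at most
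$$\frac da\int_0^1\min\Big\{\frac1y,\sqrt{\frac my}\Big\}\,dy=\frac da(2+\ln m)\le\frac12 .$$
Thus (8) holds again. Moreover $T\le2d\lfloor T/d\rfloor\le a\lfloor T/d\rfloor$, and (9) gives $\sum_t(av_t)^2\le\min\{T,aN\}\le am$. Hence $\sum_tc_t\le2\sum_tv_t+a/4$.

Substituting the two choices in Lemma 3 gives the next theorem.

**Theorem 4** *In the linear game, Algorithm 2 with the first choice of parameters satisfies, for all $\theta\in\mathbb R^N$,*
$$H_T\le L_T(\theta)+(b+d\ln d)\|\theta\|^2+N\ln\Big(1+\frac T{bN}\Big). \tag{10}$$
*With the second choice, for any $a\ge2d(2+\ln m)$, it satisfies*
$$H_T\le L_T(\theta)+a\Big(\|\theta\|^2+\frac14\Big)+2N\ln\Big(1+\frac T{aN}\Big). \tag{11}$$

For $d=1$ the first choice gives the Vovk–Azoury–Warmuth forecaster, and (10) is its usual bound. For larger $d$ only the coefficient of $\|\theta\|^2$ changes.

### 3.3. Minimax regret

We give four lower bounds. Each uses deterministic experts and random outcomes, and bounds the expected regret of an arbitrary algorithm. At time moments that a construction does not use, the outcomes and the experts' forecasts are zero. In the switching game, unused experts copy the first one.

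Two of the constructions use blocks of $d$ consecutive moments, with positions $j=0,\dots,d-1$. The outcome at position $j$ is $\varepsilon y_j$, where $y_j$ is fixed and $\varepsilon$ is a uniform random sign, drawn independently for each block. Exactly $d-j$ forecasts of this outcome are issued before the block begins. Hence
$$\mathbb E\,h_t\ge(1-j/d)\,y_j^2 . \tag{12}$$

*Switching game, dependence on $d$.* Let $\nu=\lfloor\log_2N\rfloor$. Take $K+1$ groups of $\nu$ blocks, cut off at time $T$ if necessary, and put $y_j=1$. In each group let the experts list all $2^\nu$ sign patterns. Some sequence of experts with at most $K$ switches has zero loss. By (12), the expected loss of the algorithm on a block, complete or not, is at least half its length. Therefore
$$R^{\rm sw}_T\ge\tfrac12\min\{T,(K+1)d\nu\}. \tag{13}$$

*Switching game, dependence on $T$.* Take $K'=\lceil K/2\rceil$ periods of length $M=\lfloor T/K'\rfloor$, and two experts predicting 0 and 1. Put $\rho=\lfloor\log_4M\rfloor$. Then $\rho\ge\log_4(T/K)-1$, and for the bound (14) below we may assume $\rho\ge1$. In each period the outcomes are independent uniform signs until $\rho$ consecutive ones have appeared. After that they equal 1 until the period ends.

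Every random outcome costs the algorithm at least 1 in expectation. In each period the comparator predicts 0 before the run of ones, and predicts 1 from the start of the run. It makes at most $2K'-1\le K$ switches. Its loss is the number of random outcomes, less $\rho$ for each completed run.

A period contains at least $2^\rho$ disjoint segments of length $\rho$, because $M\ge4^\rho\ge\rho2^\rho$. So a run appears with probability at least $1-(1-2^{-\rho})^{2^\rho}\ge\frac12$, and
$$R^{\rm sw}_T\ge\frac K4\Big(\log_4\frac TK-1\Big). \tag{14}$$

*Linear game, dependence on $d$.* Take $m$ blocks with signs $\varepsilon_1,\dots,\varepsilon_m$. On block $k$ let $x_t$ be the basis vector $e_k$. Put $\kappa=m^{-1/2}$ and $\theta=\kappa(\varepsilon_1,\dots,\varepsilon_m)$, so that $\|\theta\|=1$. Define the nonincreasing function
$$\psi(\beta)=\max_{0\le y\le1}(2\kappa y-\beta y^2)=
\begin{cases}2\kappa-\beta,&0\le\beta\le\kappa,\\ \kappa^2/\beta,&\beta\ge\kappa,\end{cases}$$
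and let $y_j$ be the maximizer for $\beta=j/d$. By (12), the expected regret at position $j$ is at least
$$(1-j/d)y_j^2-(y_j-\kappa)^2=\psi(j/d)-\kappa^2 .$$
Since $\int_0^1\psi=\kappa^2(\frac32+\ln\frac1\kappa)$, summing over positions and blocks gives
$$R^{\rm lin}_T\ge md\Big(\int_0^1\psi-\kappa^2\Big)=\frac d2(1+\ln m). \tag{15}$$

*Linear game, dependence on $T$.* This is a standard one-step argument (compare Gaillard et al. 2019). Let $n=\min\{N,\lfloor\sqrt T\rfloor\}$, $M=\lfloor T/n\rfloor$ and $0<\rho\le\frac1{2\sqrt n}$. Draw $\theta_1,\dots,\theta_n$ independently from the density $\frac1\rho\cos^2\frac{\pi y}{2\rho}$ on $[-\rho,\rho]$, and set the other coordinates of $\theta$ to zero. For each $k\le n$ use $M$ moments with $x_t=e_k$ and conditionally independent outcomes $\pm1$ of mean $\theta_k$. The expected excess loss of a forecast $\gamma$ is then $\mathbb E(\gamma-\theta_k)^2$.

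We use the van Trees inequality (Gill and Levit 1995). Suppose that a smooth prior density vanishes at the ends of its interval and has Fisher information $I_0$, and that each observation has Fisher information at most $I$. Then every estimator based on $j$ conditionally independent observations has mean square error at least $1/(jI+I_0)$. Here $I_0=\pi^2/\rho^2$ and $I=1/(1-\rho^2)$. At every horizon, a forecast of the $(j+1)$th outcome with $x_t=e_k$ uses at most $j$ observations that depend on $\theta_k$. Hence
$$R^{\rm lin}_T\ge n\sum_{j=0}^{M-1}\frac1{j/(1-\rho^2)+\pi^2/\rho^2}. \tag{16}$$
For $\rho=\frac1{2\sqrt n}$ the denominators are at most $\frac43j+40n$. Using $M\ge\frac T{2n}$, we get
$$R^{\rm lin}_T\ge\frac{3n}4\ln\Big(1+\frac M{30n}\Big)\ge\frac n{80}\ln\Big(1+\frac T{n^2}\Big). \tag{17}$$

It remains to compare these bounds with the upper bounds. In the switching game, (13) is at least $K/2$, which absorbs the negative term of (14). So (13) and (14) together match Theorem 2 and the trivial bound $4T$ up to a constant factor.

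In the linear game apply (11) with $a=n+2d(2+\ln m)$. If $n=N$, its last term is at most $2n\ln(1+T/n^2)$. Otherwise $T<4n^2$, and this term is at most $2T/n\le8n$. In both cases $\ln(1+T/n^2)\ge\ln2$, so (11) matches (15) and (17).

Finally, fix $N$ and $d$ and let $T\to\infty$. Then (10) gives $R^{\rm lin}_T\le N\ln T+O(1)$, while (16) gives $R^{\rm lin}_T\ge(1-\rho^2)N\ln T-O(1)$ for each small $\rho$. We have proved the main result.

**Theorem 5** *Up to universal constant factors,*
$$R^{\rm sw}_T\asymp\min\Big\{T,\ K\Big(d\ln N+\ln\frac TK\Big)\Big\},\qquad
R^{\rm lin}_T\asymp n\ln\Big(1+\frac T{n^2}\Big)+d(1+\ln m),$$
*where $n=\min\{N,\lfloor\sqrt T\rfloor\}$ and $m=\min\{N,\lfloor T/d\rfloor\}$. Moreover, for all fixed $N$ and $d$,*
$$\lim_{T\to\infty}\frac{R^{\rm lin}_T}{\ln T}=N .$$

## Appendix A. Matrix inequalities

We verify the standard facts (9). Write $A_t=A_t(a)$ and $v_t=v_t(a)$. The first is the Cauchy–Schwarz inequality $(\theta\cdot x_t)^2\le v_t\,\theta^\top A_t\theta$. The second follows from $A_t\succeq aI$ and $\|x_t\|\le1$.

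Since $1-v_t=\det A_{t-1}/\det A_t>0$, we have $v_t\le\ln(\det A_t/\det A_{t-1})$. Summing and using $\operatorname{tr}A_T\le aN+T$, we obtain
$$\sum_tv_t\le\ln\det(A_T/a)\le N\ln\Big(1+\frac T{aN}\Big).$$

By the Sherman–Morrison formula,
$$\operatorname{tr}A_{t-1}^{-1}-\operatorname{tr}A_t^{-1}=\frac{\|A_t^{-1}x_t\|^2}{1-v_t}\ge\|A_t^{-1}x_t\|^2\|x_t\|^2\ge v_t^2 .$$
The left sides sum to at most $\operatorname{tr}A_0^{-1}=N/a$.

## Appendix B. Games in which the factor $d$ remains

In this appendix $N$, $K$ and $d$ are fixed and $T\to\infty$.

*A single horizon.* We use the repetition argument of Weinberger and Ordentlich (2002). Take the construction for (14) or (17) of length $\lfloor T/s\rfloor$ and repeat each pair $(x_t,\omega_t)$ $s$ times. Every forecast of horizon $s$ is issued before the first copy of its outcome is seen. So the expected regret of these forecasts alone is at least $s$ times the original lower bound. This is of order $sK\ln T$ or $sN\ln T$, respectively. Adding up worst-case bounds for the separate horizons therefore cannot give Theorem 5.

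*Revising experts.* Let the experts issue a new forecast at each horizon, and charge them the average loss. Take the construction for (14) with each step repeated $d$ times. Once the first outcome of a block is seen, let all experts predict that value for the rest of the block. The comparator then loses only on the $d(d+1)/2$ forecasts issued before each block. Counting only these forecasts for the algorithm as well, we get regret at least $\frac{d+1}2$ times the bound (14) for length $\lfloor T/d\rfloor$. This has order $dK\ln T$.

*Logarithmic loss.* Theorem 2 does not extend to all mixable losses. Let the outcomes be 0 or 1, let one expert always predict 0 with certainty, and let the other always predict 1 with certainty. Suppose that an algorithm has regret at most $R$ against one switch.

On the sequence of zeros, the probabilities that its forecasts assign to the outcome 1 sum to at most $dR$. So in one of $M=\lfloor T/d\rfloor$ consecutive blocks of length $d$, all these probabilities are at most $dR/M$. Change the outcomes to 1 from the start of this block. The comparator still has zero loss, and the $d(d+1)/2$ forecasts for the block issued before it begins are unchanged. Hence
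$$R\ge\frac{d+1}2\ln\frac M{dR},$$
which gives $R\ge\big(\frac{d+1}2-o(1)\big)\ln T$.
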